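\documentclass[11pt]{amsart}
\usepackage[letterpaper,top=3.5cm,bottom=3.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\post}{\rho_{\rm post}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Mean Value Characterization of the KL Divergence]{Energy Functionals
for Sampling: A Mean Value Proof of the Uniqueness of the Kullback--Leibler
Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Sampling, $f$-divergence, Kullback--Leibler divergence,
normalization constant.}

\begin{abstract}
In most sampling problems the target density is available only up to a constant
factor. An energy to be minimized by a gradient flow should therefore change by
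no more than an additive constant when the target is rescaled. Chen, Huang,
Huang, Reich and Stuart proved that, among $f$-divergences with continuously
differentiable $f$, only the multiples of the Kullback--Leibler divergence behave
in this way. Their proof goes through the calculus of variations and Cauchy's
functional equation.

We give a shorter proof which needs neither. Along one explicit line of
densities the hypothesis is a mean value identity for $f$. This identity shows
that $f$ is twice continuously differentiable, and differentiating it twice gives
$xf''(x)=f''(1)$. The argument assumes only that $f$ is continuous, and it uses a
single Gaussian target.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
The subject of this note is the choice of energy in gradient flow methods for
sampling. Such methods approach a target density $\post$ on $\R^{N_\theta}$ by
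decreasing a divergence between the current density $\rho$ and $\post$. In
Bayesian inference, as in many other applications, one can evaluate only
$c\post$, where $c>0$ is unknown. This is harmless if replacing $\post$ by
$c\post$ shifts the energy by an amount that does not involve $\rho$, because the
flow is then unchanged.

The Kullback--Leibler (KL) divergence has this property. Chen, Huang, Huang,
Reich and Stuart \cite[Theorem 2.2]{CHHRS} showed that, apart from its scalar
multiples, no other $f$-divergence with $f\in C^1$ does. Our aim is to prove
their theorem by a few lines of calculus.

\subsection{Literature Review}

\subsubsection{Independence of the Normalization Constant}
\label{ssec:earlier}
The theorem is proved in \cite[Appendix A]{CHHRS} and appears again as
\cite[Theorem 3.1]{CHHRS2}. The proof in \cite{CHHRS} has four stages. It takes
first variations in all compactly supported directions of mean zero. It deduces
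that $f'(\rho/\post)-f'(\rho/(c\post))$ is constant in space. It evaluates this
constant at a point where the two densities cross, and then varies the densities
to obtain $f'(y)-f'(cy)=g(c)$ for all $y,c>0$. Finally it converts this relation
to Cauchy's equation, which is solved on the dyadic rationals and then by
continuity.

Crucinio \cite[Proposition 1]{Crucinio} follows the same route to obtain the
analogue for Bregman divergences. Proposition 3 of that paper studies
$f$-divergences under a relaxed condition. It works with a pointwise equation
that $x\log x$ does not satisfy, so it does not supply another proof of the
present theorem. We know of no earlier proof simpler than that of \cite{CHHRS}.

\subsubsection{Related Techniques}
Our ingredients are classical. Integrating a functional equation to gain
smoothness, and then differentiating it, is a standard device \cite{Aczel};
Tverberg \cite{Tverberg} used it to characterize Shannon entropy. Our test
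densities are the transmuted normal densities of Shaw and Buckley
\cite{ShawBuckley}. It is well known that $f''(1)$ governs an $f$-divergence
between nearby densities; see \cite{Sason}. In recent work on other
characterization problems, Cruz, Calmon and Yu \cite{CCY} use the quadratic
behavior of a divergence along a family of two-point likelihood ratios, and Bec,
Le Corre and Garivier \cite{BLG} identify the KL divergence by showing that
$xf''(x)$ is constant. What we add is the observation that a \emph{uniformly
distributed} likelihood ratio turns the hypothesis of \cite{CHHRS} directly into
a mean value identity.

\subsection{Our Contributions}
This note makes two contributions:
\begin{itemize}
\item we prove \cite[Theorem 2.2]{CHHRS} in every dimension from a single
identity, without any of the four stages listed in Subsection
\ref{ssec:earlier}; the tools are a change of variables, the fundamental theorem
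of calculus, and differentiation under an integral over $[-1,1]$;
\item with no additional work we weaken the hypotheses: $f$ need only be
continuous, which admits every convex $f:(0,\infty)\to\R$, and the invariance is
needed for just one target and one line of densities.
\end{itemize}

\subsection{Organization}
Section \ref{sec:energy} introduces the test densities and states the theorem,
and Section \ref{sec:conclusions} concludes. The complete proof is in Appendix
\ref{app:proof}; it relies on none of the works cited above.

\section{Energy Functional}
\label{sec:energy}

Fix $N_\theta\ge1$. As in \cite{CHHRS}, let $\PP$ be the set of strictly positive
$C^\infty$ probability densities on $\R^{N_\theta}$. For $f:(0,\infty)\to\R$,
$\rho,\post\in\PP$ and $c>0$, put
\[
D_f[\rho\Vert c\post]=\int c\post\, f\Bigl(\frac{\rho}{c\post}\Bigr)\dd\theta,
\qquad
\KL[\rho\Vert\post]=\int\rho\log\frac{\rho}{\post}\,\dd\theta .
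\]
We do not assume that $f$ is convex. A divergence is called finite if its
integral converges absolutely. Since $\rho\log(\rho/\post)\ge\rho-\post$, the KL
divergence is always defined, with values in $[0,\infty]$.

\subsection{A Line of Test Densities}
Let $\rho_0$ be the standard Gaussian density on $\R^{N_\theta}$, let $F$ be the
standard normal distribution function on $\R$, and set
$U(\theta)=2F(\theta_1)-1$. The function $U$ is smooth and takes values in
$(-1,1)$. It is uniformly distributed under $\rho_0$: integrating out the other
coordinates and substituting $u=2F(\theta_1)-1$ gives
\begin{equation}
\label{eq:uniform}
\int h(U)\,\rho_0\,\dd\theta=\frac12\int_{-1}^1h(u)\,\dd u
\end{equation}
for every integrable Borel function $h$ on $(-1,1)$. In particular
$\int U\rho_0\,\dd\theta=0$, and hence
\[
\rho_\epsilon:=(1+\epsilon U)\rho_0\in\PP\qquad\text{for }|\epsilon|<1 .
\]

\subsection{Characterization of the KL Divergence}
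These densities are enough to single out the KL divergence.

\begin{theorem}
\label{thm:main}
Let $f:(0,\infty)\to\R$ be continuous, with $f(1)=0$. The following statements
are equivalent:
\begin{enumerate}
\item[(i)] for each $\post\in\PP$ and each $c>0$, the difference
$D_f[\rho\Vert c\post]-D_f[\rho\Vert\post]$ has the same value for all
$\rho\in\PP$ at which both terms are finite;
\item[(ii)] for each $c>0$, the difference
$D_f[\rho_\epsilon\Vert c\rho_0]-D_f[\rho_\epsilon\Vert\rho_0]$ has the same value
for all $\epsilon\in(-1,1)$;
\item[(iii)] $f(x)=ax\log x+b(x-1)$ for some $a,b\in\R$.
\end{enumerate}
When they hold we have, for all $\rho,\post\in\PP$ and $c>0$,
\begin{equation}
\label{eq:shift}
D_f[\rho\Vert c\post]=a\,\KL[\rho\Vert\post]-a\log c+b(1-c),
\end{equation}
with the convention $0\cdot\infty=0$. In particular $D_f=a\,\KL$ on
$\PP\times\PP$.
\end{theorem}

Appendix \ref{app:proof} contains the proof. The case $f\in C^1$ gives
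\cite[Theorem 2.2]{CHHRS}.

\begin{remark}
The result does not depend on how one treats infinite divergences. Condition (i)
asks nothing of them, while the conclusion \eqref{eq:shift} holds whether or not
they are finite.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

For a uniformly distributed likelihood ratio, an $f$-divergence is an average of
$f$ over an interval centered at $1$. Rescaling the target moves the center to an
arbitrary point $x>0$. Independence of the normalization constant thus compares
the averages of $f$ around $x$ with those around $1$. The comparison at one fixed
width makes $f$ smooth, and the comparison at vanishing width determines $f''$.

\appendix

\section{Uniqueness of the KL Divergence}
\label{app:proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{From (i) to (ii).} Take $\post=\rho_0$ and $\rho=\rho_\epsilon$. Both
divergences are finite, because $f$ is continuous and
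$1-|\epsilon|\le\rho_\epsilon/\rho_0\le1+|\epsilon|$.

\medskip
\emph{From (ii) to (iii).} For $x>0$ and $|\epsilon|<1$ consider the average
\[
A(x,\epsilon)=\frac12\int_{-1}^1f(x+\epsilon xu)\,\dd u .
\]
By \eqref{eq:uniform}, $D_f[\rho_\epsilon\Vert\rho_0/x]=A(x,\epsilon)/x$. So
(ii), with $c=1/x$, says that $A(x,\epsilon)-xA(1,\epsilon)$ does not depend on
$\epsilon$. Its value at $\epsilon=0$ is $f(x)-xf(1)=f(x)$, and we obtain the
mean value identity
\begin{equation}
\label{eq:mean}
f(x)=A(x,\epsilon)-xA(1,\epsilon),\qquad x>0,\quad|\epsilon|<1 .
\end{equation}
At $\epsilon=1/2$ it reads
\[
f(x)=\frac1x\int_{x/2}^{3x/2}f(y)\,\dd y-x\int_{1/2}^{3/2}f(y)\,\dd y .
\]
If $f$ is $C^k$, the right side is $C^{k+1}$. Hence the continuous function $f$
is $C^1$, and therefore $C^2$. We may now differentiate \eqref{eq:mean} twice in
$\epsilon$, under the integral sign, at $\epsilon=0$. As
$\frac12\int_{-1}^1u^2\,\dd u=\frac13$, the result is
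\[
0=\tfrac13x^2f''(x)-\tfrac13xf''(1).
\]
Thus $f''(x)=a/x$ with $a=f''(1)$. Integrating twice and using $f(1)=0$ gives
(iii).

\medskip
\emph{From (iii) to \eqref{eq:shift} and (i).} For $f$ as in (iii),
\[
c\post\,f\Bigl(\frac{\rho}{c\post}\Bigr)
=a\rho\log\frac{\rho}{\post}-a\rho\log c+b(\rho-c\post).
\]
Integration yields \eqref{eq:shift}. The difference in (i) therefore equals
$-a\log c+b(1-c)$, in which $\rho$ does not appear.
\end{proof}

\end{document}
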